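# Universality and worst-case convergence rates in sparse and risk diversification portfolio selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The JMV model of Li and Zhang adds a marginal risk penalty and a sparsity penalty to long-only mean-variance selection. Under two bounds on the penalty parameters, the accelerated proximal gradient (APG) algorithm was stated to converge linearly on this model. We study the worst case within those bounds, for fixed parameters that give positive weight to the return and to the marginal risk penalty. Every nonempty compact real algebraic set is polynomially isomorphic to the set of optimal portfolios of some instance. For rational parameters, comparing the optimal value with a given number is complete for the existential theory of the reals. We then consider APG with the usual step size and with extrapolation coefficients uniformly below the usual threshold. We construct instances with $n=60J$ assets and a unique optimal portfolio on which, from almost every nearby starting point, the distance to the optimum after $k$ iterations is $\Omega(k^{-1/(2^{J+1}-2)})$. On every instance, the distance to the limit is $O(k^{-1/9^n})$. Thus linear convergence fails, and the worst-case exponent of the rate is $2^{-\Theta(n)}$.

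**Keywords** Portfolio selection · Marginal risk · Universality · Existential theory of the reals · Accelerated proximal algorithm

## 1 Introduction

Minimum variance portfolios often draw most of their risk from a few assets. A common remedy is to split the variance into individual contributions and to control their dispersion. Risk parity models do this with the Euler contributions [4, 12], while Zhu et al. [19] use a marginal risk that divides each covariance according to the two variances. Li and Zhang [10] combined a least-squares penalty on this marginal risk with the piecewise quadratic sparsity penalty of [9]. Their model, called JMV, minimizes a quartic polynomial over the simplex.

Lemma 1 and Theorem 2 of [10] state that, under two bounds on the penalty parameters, JMV satisfies the Luo–Tseng error bound and the APG algorithm of Wen et al. [18] converges linearly. In this respect JMV would behave like a quadratic program. Quadratic programs can be hard to solve even locally [2], but they satisfy the error bound [11], their optimal sets are finite unions of polyhedra, and their decision problem is in NP [17].

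General quartic problems are much worse. Deciding whether a quartic has a real zero is complete for $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals [15]. Chains of squarings produce minimizers that are flat to exponentially high order [8]. Solution sets of arbitrary shape occur for point configurations [13] and linkages [7]; see [14] for a survey. These results do not transfer automatically to a structured model, and worst-case exponents have to be found model by model, as was recently done for deep matrix factorization [6]. In JMV the obstacle is that one positive definite matrix determines both the variance and the whole quartic term, and the only equality constraint is the budget.

In this paper we show that this structure does not protect the model. We fix parameters satisfying (2) below, so that the return and the marginal risk penalty have positive weights, and we construct instances that obey both bounds of [10]. The contributions are as follows.

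First, minimizing $\sum_{j=1}^N(z_j^2-1)^2$ over any affine subspace embeds exactly into a JMV instance with $20N$ assets (Theorem 1). Consequently every nonempty compact real algebraic set occurs as the set of optimal portfolios (Theorem 2), and for rational parameters JMV is $\exists\mathbb R$-complete (Theorem 3). We know of no earlier result of either kind for a mean-variance or risk parity model.

Second, under the step size and extrapolation rule of [18], the worst-case rate of APG on $n$ assets is $k^{-2^{-\Theta(n)}}$ (Theorems 4 and 5). The lower bound holds from almost every point near a unique global minimizer. It disproves Lemma 1 and Theorem 2 of [10], and it rules out any repair by a power rate independent of $n$. The upper bound is a routine consequence of [3, 5], included to show that the lower bound has the right form.

In our instances all variances are equal, so the results also hold for the Euler contributions. All weights and marginal risks are positive at every optimal portfolio. These are worst-case instances: they have negative correlations, and their mean returns are chosen by the construction.

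Section 2 fixes the model and collects the tools. Section 3 proves the embedding and its two consequences. Section 4 treats the APG algorithm, and Sect. 5 concludes.

## 2 Preliminaries

Consider $n$ assets with mean vector $\mu$ and covariance matrix $\Sigma=(\sigma_{ij})$. We write $e$ for a vector of ones and $X=\{x\in\mathbb R^n\mid e^\top x=1,\ x\ge0\}$.

**Definition 1** [19] The marginal risk of asset $i$ is
$$MR_i(x)=\sigma_{ii}x_i^2+2\sum_{j\ne i}\frac{\sigma_{ii}}{\sigma_{ii}+\sigma_{jj}}\,\sigma_{ij}x_ix_j .$$

The marginal risks sum to $x^\top\Sigma x$. If all variances are equal, then $MR_i(x)=x_i(\Sigma x)_i$. Given weights $w_i>0$, the model of [10] is
$$\text{JMV}\qquad \min_{x\in X}\ F(x)=x^\top\Sigma x-\tau\mu^\top x+\lambda_1\sum_{i=1}^n(MR_i(x)-\theta)^2+\lambda_2\sum_{i=1}^n(2w_ix_i-w_i^2x_i^2). \tag{1}$$
Throughout, the parameters are fixed and satisfy
$$\tau>0,\qquad\lambda_1>0,\qquad\lambda_2\ge0,\qquad\theta>0,\qquad4\lambda_1\theta\le1. \tag{2}$$

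**Definition 2** An instance $(\Sigma,\mu,w)$ is *admissible* if $\Sigma$ is positive definite with equal diagonal entries and $2\lambda_2\max_iw_i^2<\lambda_{\min}(\Sigma)$.

The last inequality in (2) is the first bound of [10]. The inequality in Definition 2 passes to principal submatrices, so it implies the second bound of [10] at every KKT point.

We use the following interpolation formula, familiar from quasi-Newton methods.

**Lemma 1** *Let $U=(u_1,\dots,u_k)$ and $V=(v_1,\dots,v_k)$ be tuples of vectors in a Euclidean space, and suppose that $\Gamma=(\langle u_i,v_j\rangle)$ is symmetric positive definite. Let $P_U$ be the orthogonal projector onto $\{u_1,\dots,u_k\}^\perp$. Then $T=V\Gamma^{-1}V^*+P_U$ is self-adjoint and positive definite, and $Tu_i=v_i$ for all $i$.*

**Proof of Lemma 1** Since $V^*U=\Gamma$, we have $TU=V$. If $\langle x,Tx\rangle=0$, then $x=Uy$ for some $y$, and $\Gamma y=V^*x=0$. Hence $x=0$. □

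We also use three published results.

- **(F1)** [16] If the real zero set of a polynomial $f$ is compact, then every polynomial that is positive on this set is a sum of squares of polynomials plus a polynomial multiple of $f$.
- **(F2)** [1] The following problem, ETR-INV, is $\exists\mathbb R$-complete. Given equations of the forms $y_1=1$, $y_1+y_2=y_3$ and $y_1y_2=1$, decide whether they have a common solution with all variables in $[1/2,2]$.
- **(F3)** [5] Let $f$ be a polynomial of degree at most four in $d$ variables, and let $R\ge4\cdot9^{d-1}$. Every point $\bar y$ has a neighborhood on which $|f(y)-f(\bar y)|^{1-1/R}\le C\|\nabla f(y)\|$ for some constant $C$.

## 3 Universality of the JMV model

In this section we prove the embedding theorem and then apply it. Put
$$W(s)=(s^2-1)^2,\qquad \Psi(z)=\sum_{j=1}^NW(z_j).$$

**Theorem 1** *Let $\mathcal A\subseteq\mathbb R^N$ be a nonempty affine subspace and let $\Psi^*=\min_{\mathcal A}\Psi$. There are an admissible instance with $n=20N$ assets, constants $C_0\in\mathbb R$ and $C_1,C_2>0$, and affine maps $\iota:\mathcal A\to\{x\mid e^\top x=1\}$ and $\pi:\mathbb R^n\to\mathcal A$ with $\pi\circ\iota=\mathrm{id}$, such that:*

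*(i) $F(\iota(z))=C_0+C_1\Psi(z)$ for all $z\in\mathcal A$.*

*(ii) If $z\in\mathcal A$ and $\Psi(z)=\Psi^*$, then all entries and all marginal risks of $\iota(z)$ are positive.*

*(iii) If $x\in X$ and $F(x)\le C_0+C_1(\Psi^*+1)$, then*
$$F(x)\ge C_0+C_1\Psi(\pi(x))+C_2\|x-\iota(\pi(x))\|^2 .$$

*In particular, the optimal value is $C_0+C_1\Psi^*$ and the optimal set is $\iota(\arg\min_{\mathcal A}\Psi)$. If the parameters (2) and $\mathcal A$ are rational, then the instance, $C_0$ and $C_1$ are rational and computable from $\mathcal A$ in polynomial time.*

Each term $W(z_j)$ will come from one block of assets. Along a chosen line in a block, the gradient of $F$ has a linear, a quadratic and a cubic part. We prescribe the covariance on three orthogonal subspaces so that these parts vanish exactly in a complementary set of directions. A large weight on the variance then excludes minimizers away from the embedded subspace.

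### 3.1 A double-well block

Products and quotients of vectors are taken entrywise. Let $\delta>0$ and $r,\nu\ge0$ be small. In this subsection, "the limit" means $(\delta,r,\nu)\to0$, and constants do not depend on these three numbers. Put
$$m=(200,6,1,1,3000),\qquad \xi=(\tfrac1{10},3,2,5,0),\qquad \eta=(-\tfrac1{10},-1,5+\tfrac\delta2,2,0),$$
and give $\mathbb R^5$ the inner product $\langle u,v\rangle=\sum_im_iu_iv_i$ and the associated norm. Then $\langle\xi,\eta\rangle=\delta$. Define vectors $f_j,g_j$ by
$$\begin{aligned}m(e+s\xi)^2(e+s\eta)&=m+sf_1+s^2f_2+s^3f_3,\\ -m(e+s\xi)(e+s\eta)^2&=-m+sg_1+s^2g_2+s^3g_3 .\end{aligned}$$
Their limits are
$$\begin{array}{ll}f_1=(20,30,9,12,0),&g_1=(20,-6,-12,-9,0),\\ f_2=(-2,18,24,45,0),&g_2=(2,30,-45,-24,0),\\ f_3=(-\tfrac15,-54,20,50,0),&g_3=(-\tfrac15,-18,-50,-20,0).\end{array}$$
Set
$$f_*=f_1+r^2f_3,\qquad g_*=g_1+r^2g_3+\nu\,\xi/m,$$
$$b=-\langle f_*,\eta\rangle,\qquad c=\langle g_*,\xi\rangle,\qquad a=\frac{b+c}{\delta},\qquad\kappa=\sum_i(m_i\xi_i\eta_i)^2 .$$
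In the limit $b\to511$, $c\to223$, $a\to\infty$ and $\kappa\to528$.

For small parameters, Lemma 1 gives three positive definite operators on $\mathbb R^5$.

- $T_1$ maps $\xi$ to $\eta$ and $\zeta=b\xi+\delta f_*$ to $\delta g_*-c\eta$. Here $\Gamma=\delta\,\mathrm{diag}(1,\ bc+\delta\langle f_*,g_*\rangle)$. By linearity,
$$T_1f_*=g_*-a\eta. \tag{3}$$
- $T_2$ maps $f_2$ to $g_2$ and $e$ to $d=(-d_0,-d_0,-d_0,-d_0,\frac12)$, where $d_0=-\langle e,g_2\rangle/\langle e,f_2\rangle\to511/223$. The choice of $d_0$ makes $\Gamma$ symmetric. Its limit has diagonal entries $280$ and $1500-208\cdot511/223>1000$, and off-diagonal entry $511$, so it is positive definite.
- $T_3$ maps $f_3$ to $g_3$. Here $\langle f_3,g_3\rangle\to3840$.

All three are rational functions of $(\delta,r,\nu)$, and $T_2,T_3$ have positive definite limits.

The marginal risks in a block will be proportional to $m_i(1+u_i)(1+v_i)$. Up to terms affine in $(u,v)$, the function
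$$a\sum_im_i(1+u_i)(1+v_i)+\sum_im_i^2(1+u_i)^2(1+v_i)^2-\nu\sum_i(1+u_i)^2 \tag{4}$$
equals
$$h(u,v)=a\langle u,v\rangle+\sum_im_i^2\big[(u_i+v_i+u_iv_i)^2+2u_iv_i\big]-\nu\sum_iu_i^2 .$$
For $p=(p_1,p_2,p_3)\in(\mathbb R^5)^3$, let
$$u_\pm=p_2\pm(p_1+p_3),\qquad v_\pm=T_2p_2\pm(T_1p_1+T_3p_3), \tag{5}$$
and let $\bar h(p)=\frac12[h(u_+,v_+)+h(u_-,v_-)]$. Let $B(p_1,p_3)$ be the sum of those quadratic monomials of $\bar h$ that contain one entry of $p_1$ and one entry of $p_3$. Define
$$H(p)=\bar h(p)-B(p_1,p_3)+\kappa r^4,\qquad \varphi(p)=\frac{\langle T_1f_3-g_3,p_1\rangle}{2\kappa},\qquad\Omega=\{p\mid u_\pm\ge-e\}.$$
Write $\hat\xi=(\xi,0,0)$. Since $\langle f_3,\eta\rangle=-\langle g_3,\xi\rangle=\kappa$, we have $\varphi(\hat\xi)=1$.

**Lemma 2** *There are $\varepsilon,\gamma,c_0>0$ such that the following holds whenever $0<\delta\le\varepsilon$ and $0\le r,\nu\le\varepsilon$. For all $s\in\mathbb R$, $H(s\hat\xi)=\kappa(s^2-r^2)^2$. Moreover, every $p\in\Omega$ with $H(p)<\gamma$ satisfies*
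$$H(p)\ge\kappa(\varphi(p)^2-r^2)^2+c_0\|p-\varphi(p)\hat\xi\|^2. \tag{6}$$
*In particular, $H\ge0$ on $\Omega$.*

**Proof of Lemma 2** *Step 1: the derivative on the line.* For any operator $T$, the gradients of $h$ with respect to $\langle\cdot,\cdot\rangle$ at $(s\xi,s\eta)$ satisfy
$$\nabla_uh+T\nabla_vh=s\big[a\eta+aT\xi+2(Tf_1-g_1-\nu\xi/m)\big]+2s^2(Tf_2-g_2)+2s^3(Tf_3-g_3).$$
At $p=s\hat\xi$, the three partial gradients are read off as follows.

- $\nabla_{p_2}\bar h$ is the part even in $s$ with $T=T_2$. It vanishes.
- $\nabla_{p_3}\bar h$ is the odd part with $T=T_3$. Its cubic term vanishes, and its linear term is $\nabla_{p_3}B$.
- $\nabla_{p_1}\bar h$ is the odd part with $T=T_1$. By (3) it equals $2s(s^2-r^2)(T_1f_3-g_3)$.

Since $\nabla_{p_1}B=0$ when $p_3=0$, we obtain
$$dH(s\hat\xi)=4\kappa s(s^2-r^2)\,\varphi. \tag{7}$$
Together with $H(0)=\kappa r^4$, this gives the first assertion.

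*Step 2: coordinates.* The matrix of inner products of $(\xi,f_*)$ with $(\eta,g_*)$ has determinant $bc+\delta\langle f_*,g_*\rangle$, whose limit is positive. Thus $\mathbb R^5=\mathrm{span}(\xi,f_*)\oplus\{\eta,g_*\}^\perp$, also in the limit. Write $p_1=s\xi+t\zeta+p'$ with $p'\in\{\eta,g_*\}^\perp$. With $P_U$ the projector onto $\{\xi,f_*\}^\perp$,
$$p_1=(s+bt)\xi+\delta tf_*+p',\qquad T_1p_1=(s-ct)\eta+\delta tg_*+P_Up'. \tag{8}$$
Express $p'$ in an orthonormal basis that depends continuously on the parameters. Put $\rho=(p',p_2,p_3)$, and use $y=(s,t,\rho)$ as coordinates. By (8), all $p_j$ and $T_jp_j$ are linear in $y$ with convergent coefficients. So is $\varphi=(\langle f_3,T_1p_1\rangle-\langle g_3,p_1\rangle)/(2\kappa)$.

After $B$ is subtracted, the terms of $H$ that carry the factor $a$ are
$$a\sum_{j=1}^3\langle p_j,T_jp_j\rangle=(b+c)\big[s^2+(bc+\delta\langle f_*,g_*\rangle)t^2\big]+a\,q(\rho),$$
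where $q(\rho)=\|P_Up'\|^2+\langle p_2,T_2p_2\rangle+\langle p_3,T_3p_3\rangle$ has a positive definite limit. Therefore
$$H=a\,q(\rho)+G(y),$$
where the coefficients of the quartic $G$ converge to those of a polynomial $G_0$.

Put $s_1=s+511t$ and $s_2=s-223t$. We have $(b+c)(s^2+bct^2)=c(s+bt)^2+b(s-ct)^2$. The limits of $\sum m_i^2\xi_i^2$, $\sum m_i^2\xi_i\eta_i$ and $\sum m_i^2\eta_i^2$ are $753$, $-488$ and $465$. Hence
$$\begin{aligned}G_0(s,t,0)&=\big[223s_1^2-976s_1s_2+511s_2^2\big]+\big[753s_1^2-976s_1s_2+465s_2^2+528s_1^2s_2^2\big]\\&=976(s_1-s_2)^2+528s_1^2s_2^2. \end{aligned}\tag{9}$$
The second bracket comes from the squares $m_i^2(u_i+v_i+u_iv_i)^2$.

*Step 3: near the origin.* For $\tilde y=(\tilde s,\tilde t,\tilde\rho)\in\ker\varphi$ we have $|\tilde s|\le C(|\tilde t|+\|\tilde\rho\|)$. By (9), at every point of the ball $\|y\|\le\varepsilon_0\le1$,
$$\tilde y^\top\nabla^2H(y)\tilde y\ge2a\,q(\tilde\rho)+2\cdot976\cdot734^2\,\tilde t^{\,2}-C\|\tilde\rho\|\|\tilde y\|-(C\varepsilon_0+o(1))\|\tilde y\|^2 .$$
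Fix $\varepsilon_0$ small. Since $a\to\infty$, for small parameters the right side is at least a fixed positive multiple of $\|\tilde y\|^2$ on $\ker\varphi$.

Choose $\varepsilon_1>0$ so that $\|y\|<\varepsilon_1$ places both $y$ and $y^\flat=(\varphi(y),0,0)$ in that ball. Then $y-y^\flat\in\ker\varphi$, so by (7) the derivative of $H$ at $y^\flat$ vanishes on $y-y^\flat$. Taylor's formula gives (6) for $\|y\|<\varepsilon_1$.

*Step 4: away from the origin.* Dropping $\kappa r^4$ and the squares $m_i^2(u_i+v_i+u_iv_i)^2$ gives $H\ge a\,q(\rho)+Q(y)$. Here $Q$ is a quadratic form with convergent coefficients, and its limit at $\rho=0$ is the first bracket in (9).

The limit of $\|p_1\|^2$ at $\rho=0$ is $85s_1^2$. Since $(223+255)\cdot511>488^2$, the limit of $Q+3\|p_1\|^2$ is positive definite on $\{\rho=0\}$. On $\Omega$ we have $|p_1+p_3|\le e+p_2$ entrywise, so $\|p_1\|^2\le C(1+\|\rho\|^2)$. Hence there is $c_1>0$ such that, for small parameters,
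$$H\ge\tfrac a2\,q(\rho)+c_1\|y\|^2-3C\qquad\text{on }\Omega. \tag{10}$$

We claim that there is $\gamma>0$ such that, for all small parameters, $H\ge\gamma$ on $\Omega\cap\{\|y\|\ge\varepsilon_1\}$. Otherwise there are parameters tending to zero and points $y^k$ in these sets with $\limsup H(y^k)\le0$. By (10), the points are bounded and $\rho^k\to0$. A cluster point $(s,t,0)$ is nonzero and satisfies $G_0(s,t,0)\le0$. But then (9) forces $s_1=s_2=0$, so $s=t=0$, a contradiction. The claim and Step 3 prove the lemma. □

### 3.2 Construction of the market

**Proof of Theorem 1** *Step 1: constants.* Take $\varepsilon$ in Lemma 2 rational and so small that always $a\ge2$ and $0<d_0<5/2$. Fix $\delta=\varepsilon$. By compactness, the eigenvalues of $T_1,T_2,T_3$ have a lower bound $\lambda_T>0$ for $r,\nu\in[0,\varepsilon]$. Fix a rational $\bar w>0$ such that
$$\nu:=\lambda_2\bar w^2/\lambda_1\le\min\{\varepsilon,\,10^{-10}\lambda_T\}.$$

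Write $\mathcal A=z^0+K$, where $K$ is a linear subspace and $z^0\perp K$. Let $\Pi$ be the orthogonal projector onto $K$, and put $\Psi_0=\Psi(z^0)$. Every $z$ with $\Psi(z)\le\Psi_0$ has $\|z\|_\infty\le2+\Psi_0$. Set $r=\varepsilon'/(2+\Psi_0)$. A sufficiently small rational $\varepsilon'\in(0,\varepsilon]$, independent of $\mathcal A$, ensures that
$$\kappa r^4(\Psi_0+1)<\gamma,\qquad r(2+\Psi_0)\max\{\|\xi\|_\infty,\|\eta\|_\infty,\|\eta-T_3\xi\|_\infty\}\le\tfrac14. \tag{11}$$

*Step 2: coupling the blocks.* Write $u\in\mathbb R^{10N}$ as $(u_{j\pm})_{j\le N}$ with $u_{j\pm}\in\mathbb R^5$. Extend $m$ and $\langle\cdot,\cdot\rangle$ to $\mathbb R^{10N}$ by repetition. Put
$$o_j=\frac{u_{j+}-u_{j-}}2,\qquad p^j_1=\sum_{j'}\Pi_{jj'}o_{j'}+rz_j^0\xi,\qquad p^j_2=\frac{u_{j+}+u_{j-}}2,\qquad p^j_3=o_j-p^j_1 ,$$
and define $v_{j\pm}$ from $p^j$ by (5). Then
$$v=Tu+v^0,\qquad v^0_{j\pm}=\pm rz_j^0(\eta-T_3\xi).$$
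The operator $T$ acts as $T_2$ on vectors with $u_{j+}=u_{j-}$. On vectors with $u_{j+}=-u_{j-}$, it acts as $T_1$ if $o\in K\otimes\mathbb R^5$ and as $T_3$ if $o\in K^\perp\otimes\mathbb R^5$. These three subspaces form an orthogonal decomposition. Thus $T$ is self-adjoint with eigenvalues at least $\lambda_T$.

Since $(p_3^j)_j\in K^\perp\otimes\mathbb R^5$, we also have
$$\sum_jB(p_1^j,p_3^j)=\sum_jB(rz_j^0\xi,p_3^j),\quad\text{which is affine in }u. \tag{12}$$

For $z\in\mathcal A$, define $u(z)$ by $u(z)_{j\pm}=\pm rz_j\xi$. At this point $p^j=rz_j\hat\xi$ and $v_{j\pm}=\pm rz_j\eta$.

*Step 3: an auxiliary covariance matrix.* Let $\psi=e-Te+v^0$, so that $e+v=T(e+u)+\psi$. Since $T_2e=d$, (11) places all entries of $\psi$ in $[1/4,4]$.

The number $Z=\langle\psi,e+u(z)\rangle$ is the same for all $z\in\mathcal A$, because it depends on $z$ only through $z^\top z^0=\|z^0\|^2$. Taking $z=z^0$ shows that $Z>0$. Put
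$$\bar x_i=\frac{m_i\psi_i}Z,\qquad\hat x_i=\bar x_i(1+u_i),\qquad\chi=\frac{2(1-2\lambda_1\theta)}{\lambda_1a},\qquad w_i=\frac{\chi\bar w}{\bar x_i}.$$
Define a positive definite matrix $\hat\Sigma$ by
$$\hat x^\top\hat\Sigma\hat x=\chi\big[\langle e+u,T(e+u)\rangle+\langle\psi,e+u\rangle^2/Z\big].$$
The budget equation $e^\top\hat x=1$ reads $\langle\psi,e+u\rangle=Z$. When it holds, with $\hat y=\hat\Sigma\hat x$,
$$M_i:=\hat x_i\hat y_i=\chi m_i(1+u_i)(1+v_i). \tag{13}$$

*Step 4: equal variances.* Replace each index $i$ by two assets with positions $\hat x_i/2\pm t_i$, the same weight $w_i$ and the same mean return. Define $\Sigma$ by
$$x^\top\Sigma x=\hat x^\top\hat\Sigma\hat x+4\sum_iD_it_i^2,\qquad D_i=\bar\sigma-\hat\Sigma_{ii},$$
with $\bar\sigma$ chosen below. All $20N$ variances equal $\bar\sigma$. The two marginal risks of pair $i$ are therefore $(\hat x_i/2\pm t_i)(\hat y_i\pm2D_it_i)$. Their sum is $M_i+4D_it_i^2$, and the sum of their squares is
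$$\tfrac12M_i^2+8D_i^2t_i^4+2t_i^2\big[(D_i\hat x_i+2\hat y_i)^2-3\hat y_i^2\big].$$
On $X$ we have $|\hat y_i|\le\hat\sigma:=\max_{i,i'}|\hat\Sigma_{ii'}|$. Choose $\bar\sigma$ so that every $D_i\ge1+\hat\sigma+3\lambda_1\hat\sigma^2+\lambda_2w_i^2$. Since $1-2\lambda_1\theta\ge\frac12$, we get
$$F(\hat x,t)\ge F(\hat x,0)+\|t\|^2\qquad\text{on }X. \tag{14}$$

Because $\|x\|^2=\frac12\|\hat x\|^2+2\|t\|^2$ and $D_i\ge\lambda_{\min}(\hat\Sigma)$, we have
$$\lambda_{\min}(\Sigma)\ge2\lambda_{\min}(\hat\Sigma)\ge2\chi\lambda_T/\max_i\bar x_i^2.$$
On the other hand, $\lambda_1\chi\le1$ gives $2\lambda_2w_i^2\le2\chi\nu/\bar x_i^2$. Since $\max_i\bar x_i\le48000\min_i\bar x_i$ and $\nu\le10^{-10}\lambda_T$, the instance is admissible.

*Step 5: the objective.* On the budget hyperplane, up to an affine function,
$$F(\hat x,0)=(1-2\lambda_1\theta)\sum_iM_i+\frac{\lambda_1}2\sum_iM_i^2-\frac{\lambda_2}2\sum_iw_i^2\hat x_i^2 .$$
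By (13), the right side is $\lambda_1\chi^2/2$ times the sum of (4) over all pairs $(j,\pm)$. By (12), it equals $\lambda_1\chi^2\sum_jH(p^j)$ up to an affine function. As $\tau>0$, we can choose $\mu$ to cancel the nonconstant affine terms. Then
$$F(\hat x,0)=C_0+\lambda_1\chi^2\sum_{j=1}^NH(p^j)\qquad\text{whenever }e^\top\hat x=1. \tag{15}$$

Let $\iota(z)$ be the point with $u=u(z)$ and $t=0$. Put $\pi(x)_j=\varphi(p^j)/r$ and $C_1=\lambda_1\chi^2\kappa r^4$. The functional $\varphi$ depends only on $p_1$, so the formula for $p^j_1$ gives $\pi(x)\in z^0+K$. Also $\pi\circ\iota=\mathrm{id}$.

Part (i) follows from (15) and Lemma 2. Part (ii) follows from (11) and (13).

For (iii), let $x\in X$. Then every $p^j$ lies in $\Omega$, so every $H(p^j)\ge0$. If $F(x)\le C_0+C_1(\Psi^*+1)$, then (11), (14) and (15) give $H(p^j)<\gamma$ for all $j$. Summing (6) yields
$$F(x)\ge C_0+C_1\Psi(\pi(x))+\lambda_1\chi^2c_0\sum_j\|p^j-\varphi(p^j)\hat\xi\|^2+\|t\|^2 .$$
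The vector $x-\iota(\pi(x))$ is a linear function of $t$ and of the differences $p^j-\varphi(p^j)\hat\xi$. This proves (iii).

Finally, $\delta,\varepsilon',\bar w$ do not depend on $\mathcal A$. The remaining data come from $\Pi$ and $z^0$ by explicit rational formulas, which gives the polynomial time bound. □

### 3.3 Optimal sets and complexity

A *spherical system* is a finite system $\|\Lambda_i(y)\|^2=1$, where the maps $\Lambda_i:\mathbb R^d\to\mathbb R^{k_i}$ are affine and jointly injective. The classical formula for the fourth moment of a sum with random signs gives, for $s\in\mathbb R^k$,
$$\sum_{\epsilon\in\{\pm1\}^k}W(\epsilon^\top s)+2^{k+1}\sum_{j=1}^kW(s_j)=2^k\big[3(\|s\|^2-1)^2+2k-2\big].$$
Substitute $s=\Lambda_i(y)$ for each $i$, and list all arguments of $W$ with their multiplicities. This defines an injective affine map $y\mapsto z(y)$ with
$$\Psi(z(y))=\sum_i2^{k_i}\big[3(\|\Lambda_i(y)\|^2-1)^2+2k_i-2\big]. \tag{16}$$
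Apply Theorem 1 to the image of this map. If the system is solvable, its solution set is affinely isomorphic to the set of optimal portfolios.

**Theorem 2** *Let $V$ be a nonempty compact real algebraic set. There is an admissible instance whose set of optimal portfolios is the image of $V$ under a polynomial map with an affine left inverse. All these portfolios have positive entries and positive marginal risks.*

**Proof of Theorem 2** Choose $R$ with $\|y\|<R$ on $V$. By (F1), $R^2-\|y\|^2=\|s(y)\|^2$ on $V$ for some polynomial map $s$. Thus $y\mapsto(y,s(y))/R$ maps $V$ onto an algebraic subset $V'$ of a unit sphere.

Write $V'=\{f=0\}$ with $\deg f\le2k$, and put $\Phi(y')=2^{-k/2}(1,y')^{\otimes k}$. The set $\Phi(V')$ again lies in a unit sphere. Up to a common factor and repetitions, the coordinates of $\Phi$ are the monomials of degree at most $k$. Each such monomial of degree at least two is a product of two others, and $f$ is a quadratic function of these monomials. Hence $\Phi(V')$ is defined by $\|Y\|^2=1$ and finitely many equations $q_i(Y)=0$ of degree at most two.

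Replace each $q_i(Y)=0$ by $\|Y\|^2+\epsilon q_i(Y)=1$. For small $\epsilon>0$, completing the square puts this equation in the form $\|\Lambda_i(Y)\|^2=1$. So $\Phi(V')$ is the solution set of a spherical system. Every map used has an affine left inverse, and the claim follows from (16) and Theorem 1. □

**Theorem 3** *Let the parameters (2) be rational. Given a rational admissible instance and a rational number $\bar F$, deciding whether $\min_XF\le\bar F$ is $\exists\mathbb R$-complete. In particular, this problem is not in NP unless $\mathrm{NP}=\exists\mathbb R$.*

**Proof of Theorem 3** Membership in $\exists\mathbb R$ is immediate from (1). For hardness we use (F2), and translate an ETR-INV instance into a spherical system.

- For each variable $y$, add a variable $y'$ and the equation $((4y-5)/3)^2+y'^2=1$. This is solvable in $y'$ exactly when $y\in[1/2,2]$.
- Replace each affine equation $A(y)=0$ by $(1+A(y))^2=1$ and $(1-A(y))^2=1$.
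- Replace $y_1y_2=1$ by $4(y_1+y_2)^2+t^2=25$ and $4(y_1-y_2)^2+t^2=9$, with a new variable $t$, and divide by the right sides.

The last pair is the relation behind the Peaucellier inversor. Subtracting its two equations gives $y_1y_2=1$. Conversely, a suitable $t$ exists because $|y_1-y_2|\le3/2$.

Every $k_i$ is at most two, so $N$ is linear in the input size. By (16) and Theorem 1, the ETR-INV instance is solvable if and only if $\min_XF\le C_0+C_1\sum_i2^{k_i}(2k_i-2)$. □

## 4 Accelerated proximal gradient algorithm

In this section we bound the convergence rate of APG from above and from below. Gradients and Hessians are taken within the hyperplane $e^\top x=1$. Constants may depend on the instance and on the parameters of the algorithm.

### 4.1 The iteration

Starting from $x^{-1}=x^0\in X$, the algorithm of [10, 18] computes
$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\mathrm{Proj}_X\big(y^k-\nabla F(y^k)/L\big).$$

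**Assumption 1** The numbers $L>0$ and $l\in[0,L]$ satisfy $-lI\preceq\nabla^2F\preceq LI$ on the convex set $2X-X$. The coefficients $\beta_k\ge0$ are fixed in advance, and $\bar\beta=\sup_k\beta_k<\sqrt{L/(L+l)}$.

This covers the choice $\beta_k=0.98\sqrt{L/(L+l)}$ made in [10]. All $x^k$ and $y^k$ lie in $2X-X$.

Fix $\alpha$ with $(L+l)\bar\beta^2<2\alpha<L$, and put
$$\Delta_k=\|x^k-x^{k-1}\|,\qquad E_k=F(x^k)+\alpha\Delta_k^2 .$$
Lemma 3.1 of [18], whose proof uses the curvature bounds only on the segments from $y^k$ to $x^k$ and to $x^{k+1}$, gives
$$F(x^{k+1})\le F(x^k)+\tfrac{L+l}2\beta_k^2\Delta_k^2-\tfrac L2\Delta_{k+1}^2 . \tag{17}$$
Let $\mathrm{res}(x)=\mathrm{dist}(0,\nabla F(x)+N_X(x))$, where $N_X$ is the normal cone. The optimality condition of the projection gives $\mathrm{res}(x^{k+1})\le2L\|x^{k+1}-y^k\|$. With (17) we obtain
$$\mathrm{res}(x^{k+1})^2+\Delta_{k+1}^2+\Delta_k^2\le C(E_k-E_{k+1}). \tag{18}$$

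### 4.2 A rate for every instance

**Theorem 4** *Under Assumption 1, for every instance of (1) and every $x^0\in X$, the iterates converge to a KKT point $x^\infty$, and $\|x^k-x^\infty\|=O(k^{-1/9^n})$.*

**Proof of Theorem 4** By (18), $E_k$ decreases to a limit and $\Delta_k\to0$. Subtract a constant from $F$ so that the limit is zero. Put $R=9^n$.

If $x$ lies in the relative interior of a face of $X$, then the gradient of $F$ within that face has norm at most $\mathrm{res}(x)$. Apply (F3) on the affine hull of every face, and use the compactness of $\{x\in X\mid F(x)=0\}$. This gives $|F(x)|^{1-1/R}\le C\,\mathrm{res}(x)$ for all $x\in X$ with $|F(x)|$ small. With (18), for large $k$,
$$E_{k+1}^{2-2/R}\le C(E_k-E_{k+1}).$$
As in [3, proof of Theorem 2], this recursion implies $E_k=O(k^{-R/(R-2)})$. By (18) and the Cauchy–Schwarz inequality,
$$\sum_{j=k+1}^{2k}\Delta_j\le C\sqrt{kE_k}=O(k^{-1/(R-2)}).$$
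Summing over dyadic intervals gives convergence at the stated rate. The limit is a KKT point because $\mathrm{res}(x^k)\to0$. □

### 4.3 Instances with an exponentially small rate exponent

**Theorem 5** *For every $J\ge1$ there is an admissible instance with $n=60J$ assets and a unique optimal portfolio $x^*>0$ with the following property. Under Assumption 1, there is a neighborhood $\mathcal U$ of $x^*$ in $X$ such that APG converges to $x^*$ from every $x^0\in\mathcal U$, and for Lebesgue almost every $x^0\in\mathcal U$,*
$$\liminf_{k\to\infty}\ k^{1/(2^{J+1}-2)}\,\|x^k-x^*\|>0 .$$

**Proof of Theorem 5** *Step 1: the instance.* We adapt the chain of squarings in [8], using the identity
$$W(s-t)+W(s+t)+W(2t)=2(s^2+3t^2-1)^2+1 .$$
For $y\in\mathbb R^J$, put $y_{J+1}=0$ and substitute $(s,t)=(1-y_{j+1},y_j)$ for $j=1,\dots,J$. This defines an injective affine map $z:\mathbb R^J\to\mathbb R^{3J}$ with
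$$\Psi(z(y))=J+2\sum_{j=1}^J\big(3y_j^2+y_{j+1}^2-2y_{j+1}\big)^2 .$$
Backward induction on $j$ shows that $y=0$ is the only minimizer. The quadratic part at this point is $8\sum_{j=2}^Jy_j^2$.

Put $P=2^{J+1}$. Along the curve $y_1=t$, $y_{j+1}=1-\sqrt{1-3y_j^2}$ for $j<J$, we have $\Psi-J=18y_J^4=O(|t|^P)$.

Apply Theorem 1 to the image of $z$. It gives a unique minimizer $x^*>0$, and we normalize $F(x^*)=0$. By part (i) there is a smooth curve $x(t)$ with $x(0)=x^*$, $x'(0)\ne0$ and $F(x(t))=O(|t|^P)$. By part (iii), the kernel of $\nabla^2F(x^*)$ has dimension at most one. It is therefore spanned by $x'(0)$.

For $x$ near $x^*$, choose $t=O(\|x-x^*\|)$ with $x-x(t)\perp x'(0)$. Near $x^*$, $F$ is uniformly strongly convex in the directions orthogonal to $x'(0)$. Hence $F(x(t))\ge F(x)-C\|\nabla F(x)\|^2$, and so
$$F(x)\le C\|\nabla F(x)\|^2+C\|x-x^*\|^P. \tag{19}$$

*Step 2: a recursion.* Let $\mathcal U$ be a ball of small radius $\epsilon$ around $x^*$ in $X$, and write $d_k=\|x^k-x^*\|$. We have $0\le E_k\le E_0\le C\epsilon^2$. Since $x^*$ is the only minimizer, all $x^k$ and $y^k$ stay as close to $x^*$ as we wish when $\epsilon$ is small. In particular, the projection is inactive.

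By Theorem 4, the iterates converge to a critical point near $x^*$. By (F3) this point has value zero, so it is $x^*$.

By (18) and (19), $E_{k+1}\le C(E_k-E_{k+1})+Cd_{k+1}^P$. Thus there are $\varrho\in(0,1)$ and $C_3>0$, independent of $x^0$ and of small $\epsilon$, with
$$E_{k+1}\le\varrho E_k+C_3d_{k+1}^P. \tag{20}$$
Put $M=2C_3/(1-\varrho)$. Call $x^0$ *exceptional* if $E_k\ge Md_k^P$ for all $k$.

*Step 3: nonexceptional starting points are slow.* Suppose that $d_k>0$ and $E_k\le Md_k^P$. For a nonexceptional start this holds at some $k=k_0$. By (18), $\Delta_{k+1}\le Cd_k^{P/2}\le Cd_k^2$. So for small $\epsilon$,
$$d_{k+1}\ge\tfrac12d_k,\qquad\varrho\,d_k^P\le\tfrac{1+\varrho}2\,d_{k+1}^P .$$
Then (20) gives $E_{k+1}\le Md_{k+1}^P$. By induction, these inequalities hold for all $k\ge k_0$.

Let $k$ be so large that $2d_k\le d_{k_0}$, and let $j\in[k_0,k)$ be the last index with $d_j\ge2d_k$. Then $d_j\le2d_{j+1}<4d_k$, and
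$$d_k\le d_j-d_k\le\sum_{i=j+1}^k\Delta_i\le C\sqrt{kE_j}\le C'\sqrt{k\,d_k^P}.$$
Hence $d_k\ge(C'^2k)^{-1/(P-2)}$, as required.

*Step 4: exceptional starting points form a null set.* For an exceptional start, (20) gives $E_{k+1}\le\frac{2\varrho}{1+\varrho}E_k$. Summing the steps with (18), we get $d_k\le C\epsilon\varrho_1^k$ for a fixed $\varrho_1<1$.

Suppose that two exceptional starts differ by a nonzero multiple $u^0$ of $x'(0)$. The difference $u^k$ of the two trajectories satisfies $u^{-1}=u^0$ and
$$u^{k+1}=\Big(I-\frac{\nabla^2F(x^*)+R_k}L\Big)\big(u^k+\beta_k(u^k-u^{k-1})\big),\qquad\sum_k\|R_k\|\le C\epsilon. \tag{21}$$

When all $R_k$ are zero, the transition matrices of (21) are uniformly bounded. To see this, consider the scalar component $s_k$ along an eigenvector of $\nabla^2F(x^*)/L$ with eigenvalue $\lambda\in[0,1]$.

- If $\lambda=0$, each increment is at most $\bar\beta<1$ times the previous one in absolute value.
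- If $\lambda>0$, then $\lambda s_k^2+(s_k-s_{k-1})^2$ is nonincreasing. This is (17) for the function $\lambda s^2/2$ with $L=1$ and $l=0$.

The unperturbed recursion has the constant solution $u^0$. Variation of constants therefore gives
$$\sup_k\|u^k-u^0\|\le C\epsilon\sup_k\|u^k\|<\infty .$$
If $C\epsilon\le1/3$, then $\|u^k\|\ge\|u^0\|/2$ for all $k$. This is impossible, because both trajectories converge to $x^*$.

Thus every line parallel to $x'(0)$ contains at most one exceptional point. The exceptional set is closed in $\mathcal U$, so it has measure zero by Fubini's theorem. □

**Remark 1** Along the curve in Step 1, $\|\nabla F\|\le\sqrt{2LF}=O(|t|^{2^J})$, while the distance to the set of KKT points has order $|t|$. So a local error bound $\mathrm{dist}\le C\,\mathrm{res}^{\,s}$ requires $s\le2^{-J}$, whereas Lemma 1 of [10] asserts $s=1$. Its proof relies on the positive definiteness of the Hessian claimed in the proof of Theorem 1 there. That step bounds a quadratic form in a direction $h$ from below by $-C\|h\|^4$, which is false for small $h$ whenever the form takes a negative value.

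## 5 Conclusion

We have embedded double-well minimization over an arbitrary affine subspace into the JMV model, with parameters satisfying (2) and within the bounds of [10]. As a result, every nonempty compact real algebraic set occurs as a set of optimal portfolios, and for rational parameters the decision problem is $\exists\mathbb R$-complete. Under Assumption 1, the best exponent $s$ in a rate $O(k^{-s})$ for APG, valid on all admissible instances with at most $n\ge60$ assets, satisfies
$$9^{-n}\le s\le\big(2^{\lfloor n/60\rfloor+1}-2\big)^{-1}.$$
The constants $9$ and $60$ are not optimized. The construction uses $\tau>0$ and negative correlations, and it leaves open the cases $\tau=0$ and of nonnegatively correlated assets.

## References

1. Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is ∃ℝ-complete. In: Proc. STOC (2018). arXiv:1704.06969, Theorem 7
2. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.* **195**, 783–792 (2022)
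3. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* **116**, 5–16 (2009)
4. Bai, X., Scheinberg, K., Tütüncü, R.: Least-squares approach to risk parity in portfolio selection. *Quant. Finance* **16**, 357–376 (2016)
5. D'Acunto, D., Kurdyka, K.: Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.* **87**, 51–61 (2005)
6. Elhishi, A., Roux, C., d'Aspremont, A.: Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289 (2026)
7. Kapovich, M., Millson, J.J.: Universality theorems for configuration spaces of planar linkages. *Topology* **41**, 1051–1107 (2002)
8. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* **38**, 213–221 (1999)
9. Li, Q., Bai, Y.Q., Yu, C.J., Yuan, Y.X.: A new piecewise quadratic approximation approach for $\ell_0$ norm minimization problem. *Sci. China Math.* **62**, 185–204 (2019)
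10. Li, Q., Zhang, W.: Sparse and risk diversification portfolio selection. *Optim. Lett.*, published online 31 July 2022
11. Luo, Z.Q., Tseng, P.: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.* **2**, 43–54 (1992)
12. Maillard, S., Roncalli, T., Teiletche, J.: The properties of equally weighted risk contribution portfolios. *J. Portf. Manag.* **36**, 60–70 (2010)
13. Mnëv, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Lecture Notes in Math. **1346**, 527–543. Springer (1988)
14. Schaefer, M., Cardinal, J., Miltzow, T.: The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006 (2024)
15. Schaefer, M., Štefankovič, D.: Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.* **60**, 172–193 (2017)
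16. Schmüdgen, K.: The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.* **289**, 203–206 (1991)
17. Vavasis, S.A.: Quadratic programming is in NP. *Inf. Process. Lett.* **36**, 73–77 (1990)
18. Wen, B., Chen, X.J., Pong, T.K.: Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. *SIAM J. Optim.* **27**, 124–145 (2017)
19. Zhu, S.S., Li, D., Sun, X.L.: Portfolio selection with marginal risk control. *J. Comput. Financ.* **14**, 3–28 (2010)
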